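# Markov Equilibrium with Perfect Information: Learning versus Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ players move in turn, each once, in a succinctly described game with perfect information and no chance moves. A pure Nash equilibrium can be found by local search: a version of the learning process of Dubey and Haimanko places the problem in PLS. We determine what happens when strategies may depend only on the current position. Finding a pure Nash equilibrium in Markov strategies, with no requirement of subgame perfection, is complete for the class of search problems whose solutions are guaranteed by backward induction. This is the class of Frege consistency search, and it contains all of PLS, PPAD, PPA and PPP. Completeness holds even when the game is given by just $n$ quadratic payoff functions of $n$ binary moves. Hence, unless all these classes are contained in PLS, no learning process with polynomial memory and efficiently computable updates and potential always reaches a Markov equilibrium outcome.

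**Key Words:** perfect information, Nash and Markov equilibria, learning, backward induction, total search problems.

**JEL Classification:** C 63, C 72, C 73.

## 1 Introduction

Consider $n$ players who move one after another, each choosing once between two moves in full view of the others. The rules may be short while the tree has $2^n$ plays. Backward induction yields a Nash equilibrium in pure strategies (Kuhn (1953)), but computing its outcome is PSPACE-hard, since evaluating a quantified Boolean formula is a special case. Dubey and Haimanko (2000) showed that, for generic payoffs, players who best respond to conjectures, and correct them by the plays they observe, also arrive at a Nash outcome. They noted that this proves the existence of equilibrium without backward induction. We ask how far backward induction can be dispensed with.

When threats may depend on the whole history, learning can replace it. In Theorem 1 we observe that the players need to remember only $n+1$ plays, and that every deviation improves an explicit potential. So Nash equilibrium is a problem of local search, in the class PLS. A fixed point argument could not do the same job: when payoffs are given by an oracle, the problem is outside PPA, and hence outside PPAD (Theorem 2).

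Now suppose that, as in a board game or an economy with a state variable, different histories can lead to the same position, and that strategies and conjectures refer to positions. The rest points of learning with a common conjecture are then the Nash equilibria in Markov strategies. They always exist, they are easy to verify, and their threats need not be credible. Our main result, Theorem 3, is that finding one is *complete* for the class of search problems whose solutions are guaranteed by backward induction. This holds even for quadratic payoffs, where the input is just a list of integer matrices.

The class contains those defined by potential functions (PLS), Brouwer's theorem (PPAD), the parity argument (PPA) and the pigeonhole principle (PPP). Thus, from any bimatrix game one can construct, in polynomial time, a sequential game each of whose *pure* Markov equilibrium plays reveals a *mixed* equilibrium of the bimatrix game. The same can be done for a local optimum, for a collision of a hash function and, by a randomized reduction (Jeřábek (2016)), for a factor of an integer. It follows that Theorem 1 has no counterpart for Markov equilibrium unless all these classes fall into PLS (Corollary 2).

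The reason is that Markov threats form a shared memory. A position off the equilibrium path may be reached by the deviations of several players, and it must answer all of them with the same move. We build a game in which the equilibrium play is forced to read this memory truthfully. If it finds an entry that conflicts with backward induction, it goes to the position holding that entry, and some player there wants to deviate. So the play can only read entries that look correct to it, and these reveal a solution.

Some comments on earlier work are in order. Potentials for improvement processes on explicit trees were studied by Kukushkin (2002) and Le Roux and Pauly (2020). For the existence of positional equilibria on graphs when each player moves once, see Boros, Gurvich and Makino (2025). Daskalakis, Golowich and Zhang (2023) proved PPAD-hardness for stationary mixed equilibria of turn-based games with an infinite horizon. Paes Leme, Syrgkanis and Tardos (2012) proved PSPACE-hardness of subgame perfection in succinct sequential games. Our problem involves no mixing, no infinite horizon and no perfection.

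The classical search classes are due to Johnson, Papadimitriou and Yannakakis (1988) and Papadimitriou (1994). The larger class that we meet is not new either. It arose in logic, with complete problems about local labellings and faulty proofs (Kołodziejczyk, Nguyen and Thapen (2011), Beckmann and Buss (2014, 2017), Krajíček (2016)). Goldberg and Papadimitriou (2018) proposed a related problem about proofs to unify the classical classes. Our description of the class follows the counterexample reductions of Thapen (2024), and the questioning of a possible liar goes back to Pudlák and Buss (1995). Our contribution is that an elementary equilibrium problem has the full strength of this class.

## 2 Nash and Markov Equilibria

A *sequential game* has players $1,\dots,n$ and positions in $\{0,1\}^m$, starting from a given $z_0$. At stage $t$, player $t$ chooses $x_t\in\{0,1\}$, and the position becomes $z_t=f_t(z_{t-1},x_t)$. The *play* $x=(x_1,\dots,x_n)$ gives player $i$ the payoff

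$$u^i(x)=\sum_{t=1}^n r^i_t(z_{t-1},x_t).$$

The transitions $f_t$ and the integer rewards $r^i_t$ are given by Boolean circuits.

A *quadratic game* is given instead by integers $a^i_{jk}$, with

$$u^i(x)=\sum_{j\le k}a^i_{jk}\,x_jx_k .$$

Its position after $t$ moves is the array

$$\Big(\sum_{j\le t}a^i_{jk}\,x_j\Big)_{i\le n,\ k>t}. \tag{1}$$

Two histories of equal length lead to the same position exactly when they leave every player with the same payoff function of the remaining moves, up to an additive constant. So (1) is a payoff-relevant state, in the spirit of Maskin and Tirole (2001). A quadratic game is a sequential game, with rewards $r^i_t=x_t\,(a^i_{tt}+\sum_{j<t}a^i_{jt}x_j)$.

All strategies are pure. A *strategy* of player $t$ assigns a move to each history $(x_1,\dots,x_{t-1})$. It is *Markov* if the move depends only on $z_{t-1}$. A *Markov equilibrium* is a Nash equilibrium (NE) in Markov strategies; we do not require subgame perfection. The *outcome* of a strategy profile is the play that it induces.

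Strategies are exponentially long, but little of them matters. A *fan* is a list of plays $(x;y^1,\dots,y^n)$ in which $y^i$ first differs from $x$ at stage $i$. We call $x$ its *spine*. Its *prescribed moves* are the moves of $x$ and, for each $i$, the moves of $y^i$ after stage $i$. The fan is *stable* if

$$u^i(y^i)\le u^i(x)\quad\text{for all } i. \tag{2}$$

It is *consistent* if prescribed moves made at the same stage from the same position are always equal.

**Lemma 1** *A play is an NE outcome if and only if it is the spine of a stable fan. It is a Markov equilibrium outcome if and only if it is the spine of a stable and consistent fan.*

**Proof.** A profile determines a fan: $x$ is its outcome, and $y^i$ is the outcome when $i$ alone changes her move. As each player moves once, the profile is an NE exactly when (2) holds. The fan of a Markov profile is consistent.

Conversely, the prescribed moves of a fan are made at distinct histories. Assigning the move 0 to all other histories gives a profile with that fan. If the fan is consistent, the same can be done with positions in place of histories. ∎

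Let NASH be the problem of finding a stable fan in a given game, and MARKOV that of finding a stable and consistent fan. In both, a solution can be checked in polynomial time.

**Example 1** Players 1 and 2 may in turn start a dispute. If neither does, all payoffs are 0. Otherwise the game reaches a single position, at which player 3 chooses between the payoff vectors $(1,-1,0)$ and $(-1,1,0)$. Peace is an NE outcome, sustained by the threat to rule against whoever started the dispute. It is not a Markov equilibrium outcome, because one ruling cannot deter both players. This conflict between off-path conjectures is familiar from Fudenberg and Levine (1993).

We recall the standard classes. In a *search problem*, solutions have polynomial length and are checkable in polynomial time. One problem *reduces* to another if its instances can be mapped to instances of the other, and all solutions mapped back, in polynomial time. Let $F:\{0,1\}^m\to\{0,1\}^m$ be given by a circuit. Each class below consists of the problems that reduce to the stated task.

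* **PLS.** Given also a circuit $V:\{0,1\}^m\to\{0,\dots,2^m-1\}$, find $c$ with $V(F(c))\le V(c)$.
* **PPP.** Find $c$ with $F(c)=0$, or $c\ne d$ with $F(c)=F(d)$.
* **PPA.** Call distinct nonzero strings $c,d$ *matched* if $F(c)=d$ and $F(d)=c$. Find a nonzero string that is unmatched. (For this formulation see Beame et al. (1998).)

The class PPAD, which includes finding a mixed equilibrium of a bimatrix game, is contained in PPA (Papadimitriou (1994)).

## 3 The Learning Process

Think of the spine as the current play, and of $y^i$ as player $i$'s conjecture of what would follow her deviation. If the fan is not stable, let any player $i$ who violates (2) deviate. Then $y^i$ becomes the spine, and the abandoned spine becomes her new conjecture. Earlier players keep their conjectures. Later players, who now face new histories, adopt arbitrary ones.

The next proof adapts Lemma 3 of Dubey and Haimanko (2000). Membership in PLS can also be derived from the general theorem of Harsha, Mitropolsky and Rosen (2023) on self-reducible problems.

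**Theorem 1** *The process reaches a stable fan from every initial fan, and NASH is in PLS.*

**Proof.** When $i$ deviates, the first $i-1$ coordinates of

$$\big(u^1(y^1),\dots,u^n(y^n)\big)$$

stay fixed, and the $i$-th falls from $u^i(y^i)$ to $u^i(x)$. So the vector decreases lexicographically. Its coordinates have polynomially many bits. Reading their negatives, suitably shifted, as the digits of one integer gives a potential $V$ that rises at every deviation. For $F$, let the first dissatisfied player deviate, complete the new conjectures with zeros, and leave stable fans unchanged. Then $V(F(c))\le V(c)$ holds only at stable fans. ∎

We next show that no parity argument, and so no appeal to Brouwer's theorem, can take the place of this potential. Suppose that the payoffs of a play can be found only by inspecting it. A *parity procedure of cost $D$* is a fixed family of deterministic algorithms, odd in number, each of which inspects at most $D$ plays and then either abstains or outputs a play. In every game an even number must abstain, and all outputs must be NE outcomes.

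A polynomial-time reduction to PPA that uses payoffs only as an oracle gives a parity procedure of polynomial cost: there is one algorithm for each nonzero string, and the matched strings abstain. An ordinary algorithm is a family with one member.

**Theorem 2** *Every parity procedure has cost at least $2^n-1$. This holds even if it is required to work only for games with payoffs in $\{0,1\}$ in which each play gives 0 to at most one player.*

**Proof.** Let $\xi$ assign one of the symbols $0,1,*$ to each of the $2^n-1$ non-terminal histories. The *loser* of a play is the last player whose move equals the symbol at her history. If there is no such player, nobody loses. The loser gets 0 and all others get 1. A loser can secure 1 by changing her move, so nobody loses at an NE outcome.

A *record* is a set of plays, each marked with a player or with "nobody." We claim that a record with fewer than $2^n$ plays, at least one of them marked "nobody," gives the correct losers for an even number of assignments $\xi$.

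This is vacuous for $n=0$. For $n\ge1$, split the record into halves according to the first move, and replace the mark "player 1" by "nobody." The number of compatible $\xi$ is $kN_0N_1$. Here $N_b$ counts the assignments in subgame $b$ that are compatible with half $b$, and $k$ counts the admissible symbols at the root. The root symbol must equal $b$ if half $b$ originally had the mark "player 1," and must differ from $b$ if it originally had the mark "nobody."

If both halves now contain the mark "nobody," one of them has fewer than $2^{n-1}$ plays, and its $N_b$ is even by induction. Otherwise just one half $b$ restricts the root symbol. It excludes $b$ and treats the other two symbols alike, so $k$ is 0 or 2. This proves the claim.

Suppose $D\le 2^n-2$, and let each algorithm inspect its own output as well. The assignments on which a given algorithm outputs a play are partitioned according to the record that it sees, and each part has even size. So the number of pairs (algorithm, $\xi$) with an output is even. But each $\xi$ belongs to an odd number of such pairs, and the number of assignments is a power of 3. This is a contradiction. ∎

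**Remark 1 (Learning about Positions)** Let the players share a conjecture $\sigma$, which is a Markov profile. In each iteration, every player chooses the better move against $\sigma$ at the position she faces, following $\sigma$ if indifferent. Then $\sigma$ is corrected along the observed play. The rest points are exactly the Markov equilibria. The process also reaches one. For if $t$ were the last stage at which $\sigma$ changed infinitely often, then once the later stages had settled, each position at stage $t$ could change at most once more. This argument, however, tracks a table of exponential size. Corollary 2 addresses whether any process can manage with a short summary, as in Theorem 1. ∎

## 4 Search by Backward Induction

Backward induction fills in a large table, each entry being computed from entries already filled. We formalize what it means for such a table to guarantee a solution. All objects below depend on the instance of a search problem, and "polynomial" refers to the length of that instance.

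A *recursion* has a set of *entries*, which are strings of polynomial length. Each has a polynomially bounded nonnegative integer *rank*. Entries can be recognized, and ranks computed, in polynomial time. A *table* $T$ assigns to each entry an arbitrary value, of a fixed polynomial length. The *rule* of the recursion is a polynomial-time algorithm that computes a value $\Phi^T(e)$ for each entry $e$, consulting $T$ only at entries of smaller rank. An *error* of $T$ is an entry with $T(e)\ne\Phi^T(e)$.

An *auditor* is a polynomial-time algorithm which, given access to any table, returns either a solution of the instance or an error of the table. Let **BI** be the class of search problems that have a recursion and an auditor.

By induction on rank there is a table without errors, so every instance of such a problem has a solution. Clearly a problem that reduces to one in BI is itself in BI. The next lemma is known in the language of bounded arithmetic (see Corollary 1), but we give a direct proof.

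**Lemma 2** *BI contains PLS, PPP and PPA.*

**Proof.** *Iteration.* Fix $F$ and a string $c_0$. Take entries $(k,c)$ of rank $k$, for $0\le k\le m$, and write $J_k(c)$ for their values. The rule is

$$J_0(c)=F(c),\qquad J_{k+1}(c)=J_k(J_k(c)).$$

Any table defines a sequence $c_0,\dots,c_{2^m}$, each term of which is computable in polynomial time: if $t=2^{k_1}+\dots+2^{k_r}$ with $k_1>\dots>k_r$, let $c_t=J_{k_r}(\cdots J_{k_1}(c_0)\cdots)$.

Call $t$ a *wrong step* if $c_{t+1}\ne F(c_t)$. A wrong step reveals an error. Indeed, write $t+1=s+2^k$ with $s$ divisible by $2^{k+1}$. Put $d_k=c_s$ and $d_j=J_j(d_{j+1})$ for $j<k$, so that $d_0=c_t$. If none of the entries $(j,d_j)$ is an error, then

$$c_{t+1}=J_k(d_k)=J_{k-1}(d_{k-1})=\dots=J_0(d_0)=F(c_t).$$

For PLS, note that $V(c_t)\ge t$ holds at $t=0$ and fails at $t=2^m$. Bisection finds $t$ with $V(c_t)\ge t\ge V(c_{t+1})$. Either $c_t$ is a solution or $t$ is a wrong step.

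*Counting.* Let $M$ be a 0–1 matrix, indexed by $m$-bit strings, whose cells are computable in polynomial time. Take entries $(a,b)$, where $a,b$ are strings of length at most $m$, with rank $\rho=2m-|a|-|b|$. The value $S(a,b)$ is read as an integer in $[0,2^\rho]$. It is meant to count the ones in the rectangle whose rows begin with $a$ and whose columns begin with $b$. The rule is $S(a,b)=S(a0,b)+S(a1,b)$ if $|a|<m$. It is

$$S(a,b)=S(a,b0)+S(a,b1) \tag{3}$$

if $|a|=m>|b|$, and it is $S=M$ on single cells.

Suppose (3) fails with $|a|<m$. Unless one of its three entries is an error, it also fails with $a0$ or $a1$ in place of $a$. Repeating this, we find an error. So the auditor may reason as if $S$ were additive in both arguments, testing each identity it uses and returning an error when one fails.

By repeated halving it can then find a one in any rectangle with $S\ge1$, and two distinct ones in any rectangle with $S\ge2$. By working upward from a known one, it can confirm that $S\ge1$ on any rectangle containing it. In particular, if a row or column has no ones, or a single one at a known place, an incorrect count for it reveals an error.

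Let $\nu(a)$ be the number of nonzero $m$-bit strings beginning with $a$, and let $\emptyset$ be the empty string.

For PPP, put $M(c,d)=1$ when $F(c)=d$. If $S(\emptyset,\emptyset)\ne2^m$, halving leads to a row with $S\ne1$, and so to an error. Otherwise $S(\emptyset,\emptyset)>\nu(\emptyset)$, and halving leads to a column $d$ with $S(\emptyset,d)>\nu(d)$. This yields a preimage of 0 if $d=0$, and a collision if $d\ne0$.

For PPA, put $M(c,d)=1$ when $c<d$ and the two are matched. The additive quantity $S(a,\emptyset)+S(\emptyset,a)-\nu(a)$ is odd at $a=\emptyset$. Halving leads to an $m$-bit string $c$ at which it is odd. Barring an error, $S(c,\emptyset)+S(\emptyset,c)$ is 1 if $c$ is matched and 0 otherwise. So $c$ is nonzero and unmatched. ∎

## 5 Completeness of Markov Equilibrium

**Theorem 3** *MARKOV is complete for BI, and remains so when restricted to quadratic games. Moreover, each instance of a problem in BI can be turned in polynomial time into a quadratic game, with polynomially bounded coefficients, such that a solution can be computed in polynomial time from any Markov equilibrium outcome.*

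We first put recursions and auditors into a special form. A *network* has *gates*, named by strings of polynomial length. Each gate $g$ has a *level* $\ell(g)\in\{1,\dots,H\}$, with $H$ polynomial, and at most two *successors*, of lower level. Levels and successors are computable in polynomial time.

A *labelling* $\lambda$ assigns 0 or 1 to each gate. A gate is *faulty* if its label is not the NOR of its successors' labels. That is, either it and some successor both have label 1, or it and all its successors have label 0. An *inspector* is a polynomial-time algorithm that queries labels and then either announces a solution or *accuses* a gate.

**Lemma 3** *Every problem in BI has a network, in which two successors of a gate always have different levels, and an inspector with the following properties, whatever answers it receives.*

*(a) The queried gates have strictly decreasing levels, and any announced solution is correct.*

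*(b) If $p$ is accused, then either $p$ and one of its successors were answered 1, or $p$ and all its successors were answered 0.*

*(c) If $p$ is accused, every successor of a successor of $p$ has lower level than every queried gate.*

**Proof.** Splitting values into bits, we may assume that the recursion has binary values. We may also assume that no algorithm below repeats a query.

For each entry $e$, and each sequence $s$ of answers that the rule for $e$ may have received so far, create a gate $[e,s]$. Write $[e]$ when $s$ is empty. If the rule halts after $s$ with value 1, the gate has no successors. If it halts with value 0, the gate has one successor, which has none. If the rule next consults the entry $d$, use three auxiliary gates to wire

$$[e,s]=\mathrm{NOR}\Big(\mathrm{NOR}\big([d],[e,s0]\big),\ \mathrm{NOR}\big(\mathrm{NOR}([d]),[e,s1]\big)\Big).$$

When none of these four gates is faulty, $[e,s]$ has the same label as $[e,sb]$, where $b$ is the label of $[d]$. Polynomially bounded levels can be assigned from the rank of $e$ and the length of $s$.

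Run the auditor on the table $T(e)=\lambda([e])$. If it returns an error $e$, follow the run of the rule for $e$ on $T$. Its result differs from $\lambda([e])$, so one of the gates created for this run is faulty. We thus have a polynomial-time algorithm $A$ that finds a solution or a faulty gate.

Next multiply all levels by 5, and insert two gates in series between each gate and each of its successors. Below a gate of level $5k$, give them levels $5k-1,5k-3$ on the first wire and $5k-2,5k-4$ on the second. The two negations cancel. So a gate that is faulty for the old wiring is still faulty, unless one of the gates inserted below it is, and $A$ adapts to the new network. Now whenever a gate has two successors, these have different levels, and both lie above all their own successors. We may assume that $A$ makes at most $Q$ queries, which include the faulty gate it returns and that gate's successors.

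Let $H_0$ bound the levels so far. For each gate $g$ and each $j\le Q$, add a gate $g^{(j)}$ of level $H_0+Q+1-j$ whose only successor is $g$. The inspector runs $A$. When the $j$-th query of $A$ is $g$, the inspector queries $g^{(j)}$ and hands $A$ the opposite answer. Since $A$ repeats no query, these answers come from some labelling. So $A$ returns either a solution, which the inspector announces, or a gate $g$ that is faulty according to these answers.

In the latter case the inspector queries $g$ itself, and then its successors in decreasing order of level. As soon as one of these gates $h$ receives an answer different from the one handed to $A$, it accuses the corresponding $h^{(j)}$, which then has the same answer as $h$. If this never happens, it accuses $g$.

Properties (a) and (b) are immediate. For (c), if $h^{(j)}$ is accused then $h$ is the lowest queried gate. If $g$ is accused then its successors are the lowest queried gates, and they lie above all their own successors. ∎

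The next lemma is the heart of the proof.

**Lemma 4** *Each instance of a problem in BI can be turned in polynomial time into a sequential game, with rewards in $\{-2,\dots,2\}$, such that a solution can be computed in polynomial time from any Markov equilibrium outcome.*

**Proof.** Take the network and inspector of Lemma 3. We describe a game on an acyclic graph with terminal nodes $E_0,E_1,\dots,E_H$. Its players are *reporters* and *sentries*. A sentry for a gate $h$ either *enters*, sending the play to $h$, or *passes*.

*The gates.* When the play arrives at a gate $g$, it meets a sentry for each successor of $g$, in decreasing order of level, until one of them enters. If all pass, it ends at $E_{\ell(g)}$. These nodes carry no record of how $g$ was reached.

*The inquiry.* The game starts with a run of the inspector, in which each node records the answers given so far. A query $q$ of level $\ell$ is answered by the reporter $R_\ell$. If she answers 1, the inquiry goes on. If she answers 0, the play meets a sentry for $q$, called the *challenger* $C_\ell$, and the inquiry goes on only if the challenger passes. When the inspector halts, there are three cases.

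* If it announces a solution, the play ends at $E_0$.
* If it accuses a gate $p$ that was answered 0, the play goes to $p$.
* If it accuses a gate $p$ that was answered 1, the play meets a sentry for $p$, called the *judge* $G_{\ell(p)}$. If she passes, it ends at $E_0$.

*Payoffs.* A sentry for a gate of level $\ell$ receives 1 for passing, and receives 2 if the play ends at $E_\ell$. The reporter $R_\ell$ receives 1 for answering 0, is fined 2 if the play ends at $E_\ell$, and receives a refund of 2 if the judge $G_\ell$ enters. These amounts are added, and there are no others.

A single player $S_{k,\ell}$ acts as the sentry, in all gates of level $k$, for the successor of level $\ell$. List the players as $R_H,C_H,\dots,R_1,C_1$, then the judges, then the $S_{k,\ell}$ in decreasing lexicographic order. Every play meets players in this order, each at most once. To obtain a sequential game, let the position be the current node, skipping nodes that offer no choice. If a player does not own the current node, both her moves leave it unchanged. The amounts attached to terminal nodes are paid at an extra last stage. The circuits can be built in polynomial time.

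Now fix a Markov equilibrium $\sigma$. Put $\lambda(g)=1$ if all the sentries in $g$ pass under $\sigma$, and $\lambda(g)=0$ otherwise. This labelling is well defined because $\sigma$ is Markov. A play that follows $\sigma$ from $g$ ends at $E_{\ell(g)}$ if $\lambda(g)=1$, and at some $E_k$ with $k<\ell(g)$ if $\lambda(g)=0$.

*Step 1. A judge or gate sentry for $h$ who is met on the equilibrium play enters if and only if $\lambda(h)=1$. Consequently the equilibrium play visits no faulty gate.*

Entering gives her $2\lambda(h)$. Passing leads to $E_0$, to the terminal node of a gate above $h$, or into a gate below $h$. It cannot lead to $E_{\ell(h)}$, so it gives her exactly 1. This proves the first assertion.

Suppose the equilibrium play visits $g$. If $\lambda(g)=1$, all its sentries are met and pass, so all its successors have label 0. If $\lambda(g)=0$, some sentry is met and enters, so some successor has label 1. In both cases $g$ is not faulty.

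*Step 2. Every answer given on the equilibrium play agrees with $\lambda$.*

Suppose that the earlier answers agree with $\lambda$, and that $R_\ell$ is now asked about $q$. For $b\in\{0,1\}$, let $\pi_b$ be the play in which she answers $b$ and everyone else follows $\sigma$. The later answers in $\pi_b$ may be false. We claim nevertheless that

$$\text{if }\pi_0\text{ or }\pi_1\text{ ends at }E_\ell,\text{ then }\lambda(q)=1; \tag{4}$$

$$\text{if }\pi_1\text{ ends at }E_\ell,\text{ then the judge }G_\ell\text{ enters in }\pi_1. \tag{5}$$

Suppose $\pi_b$ ends at $E_\ell$, and let $p$ be the first gate that it visits. Then $p$ was queried. It was not queried after $q$, since its level would then be below $\ell$.

If $p=q$, then $\lambda(q)=1$. If also $b=1$, only the judge can have sent the play to $q$.

If $p$ was queried before $q$, any chance to challenge it has gone by, so $p$ is the accused gate. Its answer was truthful. That answer was 0, for otherwise the play would end at $E_{\ell(p)}\ne E_\ell$. Hence the play moves to a successor $h$ of $p$, which by (b) was queried and answered 0. By (c), every gate visited after $h$ has level below $\ell$. So ending at $E_\ell$ requires $\ell(h)=\ell$ and $\lambda(h)=1$. By (a), $h=q$, and therefore $\lambda(q)=1$ and $b=0$. This proves (4) and (5).

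Suppose now that $\lambda(q)=0$ and $R_\ell$ answers 1. The only gate that $G_\ell$ could enter is $q$, and by Step 1 she does not. So $R_\ell$ gets no refund, and her payoff is at most 0. By (4), answering 0 would give her 1, a contradiction.

Suppose instead that $\lambda(q)=1$ and $R_\ell$ answers 0. The challenger $C_\ell$ can obtain 2 by entering, and gets at most 1 from any play that does not end at $E_\ell$. So the equilibrium play ends at $E_\ell$. There is no refund, since $q$ was answered 0, and $R_\ell$ gets $-1$. By (5), any fine that followed the answer 1 would be refunded. That answer would thus give her at least 0, again a contradiction.

*Step 3. On the equilibrium play the inspector announces a solution.*

After a truthful answer 0, the challenger gets 0 by entering and at least 1 by passing. So the inquiry runs to its end. Suppose it accuses $p$. By (b) and Step 2, $p$ is faulty. The equilibrium play visits $p$: directly if $\lambda(p)=0$, and through the judge, by Step 1, if $\lambda(p)=1$. This contradicts Step 1. Hence the inspector announces a solution, which we recover by running it on the answers contained in the play. ∎

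It remains to remove the circuits.

**Lemma 5** *Each sequential game $\Gamma$ can be turned in polynomial time into a quadratic game $\Gamma'$ with additional players, such that the moves of the original players in any Markov equilibrium outcome of $\Gamma'$ form a Markov equilibrium outcome of $\Gamma$. If the rewards of $\Gamma$ are written with a bounded number of bits, the coefficients of $\Gamma'$ are polynomially bounded.*

**Proof.** Write the circuits of $\Gamma$ with AND and NOT operations, giving each output bit its own operation. In $\Gamma'$, the original player $t$ is followed by one *clerk* for each operation of the stage-$t$ circuits, in order of evaluation. A clerk's move is taken as the result of her operation. The inputs of stage $t$ are $x_t$ and the bits of $z_{t-1}$ written by the preceding clerks (or the constant $z_0$).

For a clerk with move $c$ and inputs $a,b$, or a single input $a$, put

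$$P_c=ab-2ac-2bc+3c\quad\text{(AND)},\qquad P_c=(a+c-1)^2\quad\text{(NOT)}.$$

The first is the penalty of Rosenberg (1975). Each is 0 if the clerk is right and at least 1 if she is wrong. The clerk's payoff is $-P_c$. The original player $i$ receives

$$L^i+K\sum_c P_c .$$

Here $L^i$ is the sum of her rewards as written in two's complement by the clerks, a linear function of their moves. The integer $K$ exceeds $\max L^i-\min L^i$ for every $i$. After additive constants are dropped, this is a quadratic game, and the bound on its coefficients is clear.

Among the moves made before $x_t$, only the bits of $z_{t-1}$ share a monomial with $x_t$ or with a later move. So the position (1) faced by player $t$ is a function of $z_{t-1}$. A Markov equilibrium of $\Gamma'$ therefore induces a Markov profile $\sigma$ of $\Gamma$.

On the equilibrium play every clerk is right, since her payoff depends only on her own move and earlier ones. Suppose an original player deviates. If any later clerk were then wrong, the term $K\sum_cP_c$ would make the deviation profitable. So all clerks are right on this play too. Hence the equilibrium play and all these deviation plays reproduce the fan of $\sigma$ in $\Gamma$, with the same payoffs. That fan is therefore stable. ∎

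**Proof of Theorem 3.** Lemmas 4 and 5 give the last assertion, and with it hardness. It remains to show that MARKOV is in BI.

Take entries $(t,z)$ of rank $n-t$, whose values are read as continuations $(x_t,\dots,x_n)$. The rule forms two continuations from $z$, by following each move $b$ with $T(t+1,f_t(z,b))$, or with nothing if $t=n$. It selects the one that gives player $t$ the larger sum of rewards from stage $t$ on, taking $b=0$ in a tie.

Given a table, let $\sigma$ be the Markov profile that plays the first move of $T(t,z)$ at $(t,z)$. The auditor traces the fan of $\sigma$, which is consistent, and tests the $O(n^2)$ entries at which its prescribed moves are made. If it finds an error, it returns it. Otherwise, by induction from the last stage, each tested entry holds the continuation that $\sigma$ generates from it. The rule at the entries on the spine then gives (2), and the auditor returns the fan. ∎

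We can now identify the class. *Frege consistency search* is the problem of locating a mistake in an alleged Frege proof of a contradiction, the proof being exponentially long and described by a circuit. Beckmann and Buss (2017) proved it complete for the search problems that are provably total in $U^1_2$, the theory of Buss (1986) for reasoning about polynomial space.

**Corollary 1** *BI consists of the problems that reduce to Frege consistency search. Thus MARKOV, even for quadratic games, is equivalent to Frege consistency search under polynomial-time reductions.*

**Proof.** The theory $U^1_2$ has bounded comprehension, and induction of polynomial length for statements asserting the existence of a set. By induction on rank, it proves that the recursion in the last proof has a table without errors, and hence that MARKOV is total. By Theorem 3, every problem in BI therefore reduces to Frege consistency search.

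For the converse we use the witnessing theorem of Beckmann and Buss (2014): if $U^1_2$ proves a search problem total, there is a polynomial-space machine such that the weaker theory $S^1_2$ proves that every complete computation of the machine outputs a solution. Buss's (1986) witnessing theorem for $S^1_2$, with the computation as an oracle, then gives a polynomial-time algorithm which finds, in any alleged computation with the correct initial configuration, a solution or a wrong step. (A failure to halt yields a wrong step by bisection on the machine's clock.) Apply this algorithm to the sequence $(c_t)$ in the proof of Lemma 2, with $F$ the step function of the machine. As a wrong step reveals an error, we obtain an auditor. ∎

Finally we return to learning. A *monotone scheme* assigns to each game a set of states of polynomial length, an initial state, an update map on states, an integer potential, and a play for each state. States must be recognizable, and the other objects computable, in polynomial time from the game. The scheme *reaches* a kind of equilibrium if, at every state where the update does not raise the potential, the assigned play is an outcome of such an equilibrium. A state may hold the memories of all the players, and updates may use everyone's payoffs. No bound is placed on the number of updates. Theorem 1 gives a monotone scheme that reaches NE.

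**Corollary 2** *There is a monotone scheme that reaches Markov equilibrium in all quadratic games if and only if BI = PLS. In that case PPAD, PPA and PPP are all contained in PLS.*

**Proof.** Finding a state at which the potential of a scheme fails to rise is a problem in PLS. If the scheme reaches Markov equilibrium, every problem in BI reduces to this one by Theorem 3. Conversely, a reduction of MARKOV to PLS is a monotone scheme. The rest follows from Lemma 2. ∎

**Remark 2 (An Unconditional Version)** Lemmas 2, 3 and 4 remain valid when all algorithms and circuits may call an oracle. There is an oracle relative to which PPA is not contained in PLS (Morioka (2001), Buresh-Oppenheim and Morioka (2004)). For sequential games whose rules may call that oracle, a monotone scheme reaches NE, and no monotone scheme reaches Markov equilibrium. ∎

**Remark 3 (Approximate Equilibria)** The total payoffs in Lemma 4 are integers between $-2$ and $3$. So, for sequential games with payoffs scaled to $[0,1]$, finding a pure Markov $\varepsilon$-equilibrium is BI-hard for every $\varepsilon<1/5$. ∎

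**Remark 4 (Coarser Positions)** One might delete from (1) the coefficients of the players who have already moved. Theorem 3 holds for this notion of position too. In Lemma 5 the position is still a function of $z_{t-1}$. In the proof of membership, the coarser position still determines the next position after each move, and the mover's ranking of continuations. ∎

**Remark 5 (Scope)** The results concern pure strategies and succinct games with an unbounded number of players. If the positions are listed explicitly, backward induction takes polynomial time. Lemma 4 also uses rewards that accrue during the play. We leave open the complexity of MARKOV when payoffs depend only on the final position. ∎
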